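# Non-Euclidean Distances and Their Projection Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance majorization reaches a convex set only through projections. Chi, Zhou and Lange asked whether fast majorization-minimization (MM) algorithms exist for non-Euclidean distances. We determine, up to logarithmic factors, how many Euclidean projections are needed to estimate the distance to a closed convex set in $\mathbb R^d$ within a factor of two, in every absolute norm. The logarithms involve the dimension and the Euclidean distortion of the norm, and computation between projections is not counted. The answer is an explicit number defined by sparse approximation of the unit ball and its polar. The upper bound is deterministic, and the lower bound holds for randomized algorithms, even on affine sets. For symmetric norms and general convex sets, we prove the same lower bound, up to logarithms, for randomized algorithms that may minimize any strictly convex separable quadratic surrogate over the set. For the $\ell_1$ and $\ell_\infty$ distances, the complexity is $d^{1/3}$ up to logarithms in both models.

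## 1 Introduction

Robust regression, sparse recovery and facility location all lead to the problem

$$
D(C)=\min_{x\in C}\|x\|, \tag{1}
$$

where $C\subset\mathbb R^d$ is nonempty, closed and convex, and the norm is not Euclidean. After a translation, $D(C)$ is the distance from a given point to $C$. Often the Euclidean projection $P_C$ is available while problem (1) has no explicit solution.

Chi, Zhou and Lange [6] built distance majorization on $P_C$. They also treated an $\ell_1$ location problem in which the sets are rectangles, and they closed by asking for fast MM algorithms that compute non-Euclidean distances. We measure speed by the number of projections and find how fast any algorithm can be.

The answer is a number $\kappa$ attached to the norm. For every absolute norm, about $\kappa$ Euclidean projections are necessary and sufficient. An MM algorithm can also reweight the coordinates at each step, as iteratively reweighted least squares does. For symmetric norms we show that reweighting and randomization together save at most logarithmic factors in the worst case over convex sets.

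Section 2 gives the model, the results and the related work. Section 3 evaluates $\kappa$ for several familiar norms. The proofs occupy Section 4 and the Appendix, and Section 5 lists the limitations.

## 2 Quadratic Surrogates and Projection Complexity

An algorithm knows the norm and learns about $C$ through queries. A *weighted query* is a pair $(w,y)$ with all $w_i>0$, and its answer is

$$
\arg\min_{x\in C}\ \sum_{i=1}^d w_i(x_i-y_i)^2 .
$$

A *Euclidean query* has all $w_i=1$. Queries may depend measurably on earlier answers and on random coins, and all other computation is free. The algorithm *estimates the distance* on a class of sets if, for each $C$ in the class, its output lies in $[D(C),2D(C)]$ with probability at least $2/3$. Its cost is the largest number of queries it makes.

Euclidean queries cover distance majorization for $\|x\|+\frac\mu2\|x-P_C(x)\|_2^2$, with any penalty schedule and with quasi-Newton or Nesterov acceleration [6, 13]. Weighted queries cover every MM algorithm that minimizes strictly convex separable quadratic surrogates over $C$.

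A norm is *absolute* if it is invariant under sign changes of the coordinates. Such a norm is monotone in each $|x_i|$, and its dual $\|\cdot\|_*$ is also absolute. An absolute norm is *symmetric* if it is also invariant under permutations. Let $\operatorname{tail}_k(x)$ be the Euclidean norm of $x$ after its $k$ entries of largest modulus are deleted. Define

$$
R_k=\max_{\|x\|\le1}\operatorname{tail}_k(x),\qquad
R_k^*=\max_{\|x\|_*\le1}\operatorname{tail}_k(x),\qquad
\kappa=\min\{k\ge1:\ R_kR_k^*\le k\}.
$$

The product $\Delta=R_0R_0^*\ge1$ is the distortion of the norm relative to $\|\cdot\|_2$. Throughout, $d\ge3$, logarithms are natural, and implied constants are absolute.

**Proposition 1.** *Let the norm be absolute.*

*(a) Let $1\le k\le d$ and $0<\varepsilon\le1$. A deterministic algorithm finds, for every nonempty closed convex $C$, a point $x\in C$ with $\|x\|\le(1+\varepsilon)D(C)$ using*

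$$
O\Big(\Big(k+\frac{\max\{1,R_kR_k^*\}}{\varepsilon}\Big)\log^3\frac{d\Delta}{\varepsilon}\Big)
$$

*Euclidean queries. In particular, $O(\kappa\log^3(d\Delta))$ queries estimate the distance.*

*(b) Every randomized algorithm that estimates the distance on affine sets by Euclidean queries has cost $\Omega(\kappa/\log(2\kappa))$.*

**Proposition 2.** *Let the norm be symmetric. Every randomized algorithm that estimates the distance on compact convex sets by weighted queries has cost $\Omega(\kappa/\log^3d)$.*

Symmetric norms have $\Delta\le d$. Their complexity therefore lies between constant multiples of $\kappa/\log^3d$ and $\kappa\log^3d$, with or without weights and with or without randomization.

Algorithm 1 shows one round of the method behind Proposition 1(a). Its parameters $n$ and $\mu$, its log-concave measure $\nu$ and its averaging weights $\pi_t$ are specified in Section 4.1.

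> **Algorithm 1** (one round)
>
> 1. Set $G_0=\mathbb R^d$.
> 2. For $t=1,\dots,16n$:
>    - let $y_t$ be the barycenter of $\nu$ restricted to $G_{t-1}$;
>    - query $c_t=P_C(y_t)$;
>    - let $x_t$ minimize $\mu\|x\|+\frac12\|x-(2c_t-y_t)\|_2^2$;
>    - set $G_t=G_{t-1}\cap\{y:\langle x_t-c_t,\,y-y_t\rangle\ge0\}$.
> 3. Return $\sum_t\pi_tc_t$.

### 2.1 Reweighted Least Squares and Oracle Complexity

For affine sets and fixed accuracy, about $d^{1/3}$ weighted queries are known to suffice in the $\ell_1$ and $\ell_\infty$ norms [7, 8, 10]. For $\ell_p$, the known exponent is $|p-2|/(2p+|p-2|)$ [1]. These methods depend on changing the weights. Proposition 1(a) attains the same exponents without weights and on all convex sets.

The closest upper bounds without weights come from recent work on a problem of Guzmán [11]. Convex functions with Euclidean smoothness can be minimized over the $\ell_1$ ball at the rate $T^{-3}$, up to logarithms. See Ouyang [19] for quadratics, Loginov et al. [16] for the general case, and Bullins et al. [4] for Lipschitz functions. Applied to the squared Euclidean distance, this rate already gives the exponent $1/3$ for $\ell_1$, so we do not claim that case of the upper bound as new. Matrix games exhibit the corresponding exponent [12], with matching lower bounds for deterministic algorithms [14].

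Randomized lower bounds are known for Euclidean proximal oracles [22] and for solving linear systems by matrix-vector products [2, 9]. We know of no earlier formula for the projection complexity of every absolute norm. Nor do we know of an earlier lower bound for problem (1) against randomized algorithms that choose their own weights.

Several ideas in the proofs are borrowed. Algorithm 1 uses the Peaceman–Rachford map [15] to produce cuts, in the spirit of [20], for a center of gravity method with a log-concave weight, as in [3]. Proposition 1(b) uses the rotational invariance argument familiar from [2, 21]. The sets in Proposition 2 adapt Nemirovski's hidden chain with decreasing offsets [18]; see also [5, 22]. The new difficulty there is that the chain has sparse links and the weights may span arbitrarily many scales.

## 3 Examples of Projection Complexity

In this section $1\le k\le d/2$, and $\asymp$ denotes equality up to absolute constants. Each lower estimate for $R_k$ or $R_k^*$ comes from a vector that is constant on its support.

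### The $\ell_p$ Distances

Let $p\le2$ and $\|x\|_p\le1$. Entries beyond the $k$th largest have modulus at most $k^{-1/p}$, so $\operatorname{tail}_k(x)^2\le k^{-(2-p)/p}$. Thus $R_k\asymp k^{1/2-1/p}$, while Hölder's inequality gives $R_k^*\asymp d^{1/p-1/2}$. Since $\kappa$ is unchanged by duality,

$$
\kappa\asymp d^{\,|p-2|/(2p+|p-2|)},\qquad 1\le p\le\infty,
$$

with exponent $1/3$ at $p=\infty$. In particular, the $\ell_1$ distance used in [6] costs about $d^{1/3}$ projections on general convex sets, although its distortion is $\sqrt d$.

### The Group Lasso Norm

Split the coordinates into $g$ groups of size $b$, and let $\|x\|$ be the sum of the Euclidean norms of the groups. Deleting the $\lfloor k/b\rfloor$ largest groups shows that $R_k\asymp\min\{1,\sqrt{b/k}\}$. Also $R_k^*\asymp\sqrt g$. Hence

$$
\kappa\asymp\min\{\sqrt g,\ d^{1/3}\}.
$$

### The Sum of the Largest Entries

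Let $\|x\|$ be the sum of the $h$ largest moduli. The unit ball is the convex hull of the $\ell_1$ ball and the cube $[-1/h,1/h]^d$. Therefore $R_k\asymp\max\{k^{-1/2},\sqrt d/h\}$ and $R_k^*\asymp\min\{\sqrt h,h/\sqrt k\}$, which give

$$
\kappa\asymp\max\big\{h^{1/3},\ \min\{\sqrt{d/h},\ d^{1/3}\}\big\}.
$$

As $h$ runs from $1$ to $d$, the complexity falls from $d^{1/3}$ to $d^{1/5}$ at $h=d^{3/5}$ and then returns to $d^{1/3}$.

### A Weighted Euclidean Norm

Let $d$ be even and $\|x\|^2=\sum_{i\le d/2}x_i^2+d^2\sum_{i>d/2}x_i^2$. For $k\le d/4$ we have $R_kR_k^*\ge d/2$, so $\kappa>d/4$. Yet one weighted query solves (1). The symmetry assumption in Proposition 2 therefore cannot be dropped.

## 4 Complexity Analysis

### 4.1 The Upper Bound

We rely on the log-concave form of Grünbaum's inequality [17, Lemma 5.12].

**Proposition 3.** *Under a log-concave probability density on $\mathbb R^d$, every halfspace containing the barycenter has probability at least $1/e$.*

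Fix an integer $n\ge1$, a number $M\ge1$ and a set $S$ of coordinates with $|S|(1+\log M)\le n$. Let $Y$ be the compact convex set of vectors $y$ such that

- $|y_i|\le M$ for $i\in S$, and
- off $S$, we can write $y=u+v$ with $\|u\|_1\le n$ and $\|v\|_2^2\le n$.

Let $\nu_0$ be the probability measure with density proportional to $\exp(-\sum_{i\in S}|y_i|/M-\sum_{i\notin S}|y_i|)$.

**Proposition 4.** *Put $G_0=\mathbb R^d$. For $t=1,\dots,N=16n$, let $y_t$ be the barycenter of $\nu_0$ on $G_{t-1}$, let $y_t'$ be arbitrary, and put $G_t=G_{t-1}\cap\{y:\langle y_t'-y_t,y-y_t\rangle\ge0\}$. Then some probability vector $\pi$ satisfies*

$$
\sum_t\pi_t\big(\|y_t-y\|_2^2-\|y_t'-y\|_2^2\big)\le4\log^2(48n)\qquad\text{for all }y\in Y .
$$

*Proof.* Put $\delta=2\log(3N)$. Each term in parentheses is affine in $y$. By the minimax theorem, it suffices to rule out a point $y\in Y$ at which all the terms exceed $\delta^2$.

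Suppose such a point exists. Then $y_t'\ne y_t$ for every $t$, and Proposition 3 gives $\nu_0(G_N)\le(1-1/e)^N$. Let $h_t$ be the unit vector along $y_t'-y_t$. From

$$
2\langle y_t'-y_t,y-y_t\rangle\ge\delta^2+\|y_t'-y_t\|_2^2\ge2\delta\|y_t'-y_t\|_2
$$

we get $\langle h_t,y-y_t\rangle\ge\delta$.

Let $Z$ have independent entries with density $\frac12e^{-|z|}$. Then

$$
\mathbb E\,e^{-\langle h_t,Z\rangle/2}=\prod_i(1-h_{ti}^2/4)^{-1}\le\tfrac43 .
$$

Hence $y+Z\in G_N$ with probability at least $1-\frac43Ne^{-\delta/2}\ge\frac12$. By data processing, the relative entropy of the law of $y+Z$ with respect to $\nu_0$ is at least

$$
\tfrac12N\log\frac1{1-1/e}-\log2>2.5\,n .
$$

We can also compute this entropy coordinatewise, using $\mathbb E|y_i+Z_i|=|y_i|+e^{-|y_i|}$. A coordinate in $S$ contributes at most $1+\log M$. Any other coordinate contributes $|y_i|+e^{-|y_i|}-1$. This function of $y_i$ is 1-Lipschitz and at most $y_i^2/2$, so it is at most $|u_i|+v_i^2/2$. The total is at most $2.5\,n$, a contradiction. ∎

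The next proposition shows that the unit ball of an absolute norm has the shape of $Y$.

**Proposition 5.** *Let the norm be absolute, and let $R\ge R_k$ be positive. There is a set $S_0$ of at most $2k\log_2(4k)$ coordinates such that every $x$ with $\|x\|\le1$ can be written off $S_0$ as $u+v$, where*

$$
\|u\|_1\le10\sqrt k\,(1+\log k)R,\qquad\|v\|_2\le R .
$$

*Proof.* Put $\sigma=R/\sqrt k$. No vector in the unit ball has $2k$ entries of modulus greater than $\sigma$, since its tail would exceed $R$.

For each power of two $j\le2k$, take a maximal family of disjoint $j$-element sets $A$ with $\|(5k\sigma/j)\mathbf 1_A\|\le1$. Suppose the family had $\lceil2k/j\rceil\le4k/j$ members. The average of the corresponding vectors would then have at least $2k$ entries of size at least $5\sigma/4$, which is impossible. So the family covers fewer than $2k$ coordinates. Let $S_0$ be the union over all $j$.

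Let $\|x\|\le1$. By maximality and monotonicity, the $j$th largest modulus of $x$ off $S_0$ is below $5k\sigma/j$ for each such power $j$. It is therefore at most $10k\sigma/j$ for every $j\le k$. Let $u$ consist of the $k$ largest entries off $S_0$, and let $v$ be the remainder. Summing over $j$ bounds $\|u\|_1$, and $\|v\|_2\le R_k$. ∎

*Proof of Proposition 1(a).* Put

$$
R=\max\{R_k,R_0/\Delta\},\qquad R^*=\max\{R_k^*,R_0^*/\Delta\}.
$$

Then $RR^*\le W:=\max\{1,R_kR_k^*\}\le\Delta$. Let $S$ be the union of the sets that Proposition 5 gives for the norm and for its dual. Set

$$
n=\big\lceil c_1(k+W/\varepsilon)\log^2(d\Delta/\varepsilon)\big\rceil,\qquad M=\Delta\sqrt n .
$$

For a large absolute constant $c_1$,

$$
|S|(1+\log M)\le n,\qquad100k(1+\log k)^2\le n,\qquad\frac{4W\log^2(48n)}n\le\frac\varepsilon4. \tag{2}
$$

Let $x^\circ$ solve (1), and suppose we know a point of $C$ with norm $U>0$. Put $\mu=UR/R^*$ and $\eta=2UR/\sqrt n$.

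Take any $g^\circ$ with $\|g^\circ\|_*\le\mu$, and put $y^\circ=x^\circ-g^\circ$. The entries of $y^\circ$ have modulus at most $UR_0+\mu R_0^*\le\eta M$. Off $S$, Proposition 5 splits $y^\circ$ into a part with $\ell_1$ norm at most $20\sqrt k(1+\log k)UR\le\eta n$ and a part with Euclidean norm at most $2UR=\eta\sqrt n$. Hence $y^\circ\in\eta Y$.

Run Algorithm 1 with $\nu$ equal to $\nu_0$ dilated by $\eta$. Put

$$
z_t=y_t-c_t,\qquad g_t=c_t-z_t-x_t,\qquad y_t'=x_t-g_t=y_t+2(x_t-c_t),
$$

and take $\pi$ from Proposition 4 after the same dilation. Note that $\pi$ depends only on known data.

We have $y_t-y^\circ=(c_t-x^\circ)+(z_t+g^\circ)$ and $y_t'-y^\circ=(x_t-x^\circ)-(g_t-g^\circ)$. Moreover $(c_t-x^\circ)-(z_t+g^\circ)=(x_t-x^\circ)+(g_t-g^\circ)$. Two applications of the polarization identity give

$$
\tfrac14\big(\|y_t-y^\circ\|_2^2-\|y_t'-y^\circ\|_2^2\big)
=\langle c_t-x^\circ,z_t\rangle+\langle x_t-x^\circ,g_t\rangle+\langle c_t-x_t,g^\circ\rangle .
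$$

The first term on the right is nonnegative because $c_t=P_C(y_t)$. The second is at least $\mu\|x_t\|-\mu\|x^\circ\|$ because $g_t$ is a subgradient of $\mu\|\cdot\|$ at $x_t$.

Let $\bar c$ and $\bar x$ be the $\pi$-averages of the $c_t$ and the $x_t$. Choose $g^\circ$ with $\langle\bar c-\bar x,g^\circ\rangle=\mu\|\bar c-\bar x\|$. Proposition 4 and (2) yield

$$
\|\bar c\|\le\|\bar x\|+\|\bar c-\bar x\|\le D(C)+\frac{\eta^2\log^2(48n)}\mu\le D(C)+\frac\varepsilon4U .
$$

Since $\bar c\in C$, we can repeat the round with $U=\|\bar c\|$. Start from $P_C(0)$, whose norm is at most $\Delta D(C)$, and stop at once if it is zero. After $j$ rounds,

$$
U\le\big((1-\varepsilon/4)^{-1}+4^{-j}\Delta\big)D(C).
$$

Thus $O(\log(2\Delta/\varepsilon))$ rounds of $16n$ queries suffice. ∎

### 4.2 The Lower Bound for Euclidean Projections

The hard sets are translates of random subspaces. Adding one dimension to the subspace changes the distance sharply, but the extra dimension is hard to detect. The following fact is proved in the Appendix.

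**Proposition 6.** *Let $V$ be a uniformly random subspace of $\mathbb R^{2n+1}$ of dimension $n$ or $n+1$. For any algorithm that evaluates $P_V$ at $T\le n/2$ adaptively chosen points, the two laws of its output differ by at most $\sqrt{T/n}$ in total variation.*

*Proof of Proposition 1(b).* One query is always necessary, so we may assume that $\kappa$ is large. Put $k=\kappa-1$, so that $R_kR_k^*>k$. For a subspace $E$, let $Z_E$ denote a standard Gaussian vector in $E$.

We first construct, for each $j\le k/2$, a subspace $E$ of dimension $j$ with

$$
\mathbb E\|Z_E\|\le2\sqrt{j\log(2j)}\,/R_k . \tag{3}
$$

Take $x\ge0$ with $\|x\|\le1$ and $\operatorname{tail}_k(x)=R_k$. Lower its $k$ largest entries to the value of the $k$th. The new vector has mass $m=\|x\|_2^2\ge R_k^2$, and each coordinate carries mass at most $m/k$.

Form groups of coordinates in turn, closing a group once its mass reaches $m/(2j)$. Each group has mass at most $m/j$, so $j$ groups can be formed. Let $u_1,\dots,u_j$ be the restrictions of $x$ to these groups, scaled to Euclidean length one. Monotonicity gives

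$$
\Big\|\sum_ia_iu_i\Big\|\le\frac{\sqrt{2j}}{R_k}\max_i|a_i| .
$$

The expected largest modulus of $j$ standard normal variables is at most $\sqrt{2\log(2j)}$. So the span of the $u_i$ satisfies (3).

Apply (3) with $j=n$ to obtain $E$. Apply it to the dual norm with $j=2n+1$ to obtain $F'$. Choose a subspace $F\subset F'\cap E^\perp$ of dimension $n+1$. Jensen's inequality gives $\mathbb E\|Z_F\|_*\le\mathbb E\|Z_{F'}\|_*$. With $\alpha=\mathbb E\|Z_E\|$ and $\alpha_*=\mathbb E\|Z_F\|_*$, we get $\alpha\alpha_*=O(n\log(2n)/k)$. We can therefore take $n=\Omega(\kappa/\log\kappa)$ with $\alpha\alpha_*\le10^{-8}$.

Fix a Euclidean unit vector $e\in F$. Let $C=e+V$, where $V$ is a uniformly random subspace of $E\oplus F$ of one of two dimensions.

*If $\dim V=n+1$,* then $V$ almost surely meets $E\oplus\mathbb Re$ in a line, which is uniformly distributed by invariance. Represent the line as the span of $ze+Z_E$ with $z$ standard normal. Then $-Z_E/z\in C$. With probability at least $0.96$ we have $|z|\ge1/50$ and $\|Z_E\|\le50\alpha$, and so $D(C)\le2500\alpha$.

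*If $\dim V=n$,* then $V^\perp$ meets $F$ in a uniformly distributed line, which we represent as the span of $Z_F$. Every $x\in C$ satisfies $\langle Z_F,x\rangle=\langle Z_F,e\rangle$. With probability at least $0.96$,

$$
D(C)\ge\frac{|\langle Z_F,e\rangle|}{\|Z_F\|_*}\ge\frac1{2500\alpha_*}>5000\alpha .
$$

The output of a distance estimator is thus at most $5000\alpha$ with probability at least $0.64$ in the first case and at most $0.36$ in the second. Each projection onto $C$ requires one evaluation of $P_V$ on $E\oplus F$. Proposition 6 forces $T\ge n/16$. ∎

### 4.3 The Lower Bound for Weighted Projections

Weights destroy rotational invariance, so we need different sets. Let the norm be symmetric. Write $\varphi(s)$ and $\varphi_*(s)$ for the norm and dual norm of a vector with $s$ entries equal to one and the rest zero. Averaging over permutations gives $\varphi(s)\varphi_*(s)=s$. Put

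$$
r(s)=\frac{\sqrt s}{\varphi(s)}=\frac{\varphi_*(s)}{\sqrt s}.
$$

Since $\varphi$ and $\varphi_*$ are nondecreasing,

$$
r(s)/r(s')\le\max\{\sqrt{s/s'},\sqrt{s'/s}\}. \tag{4}
$$

Fix integers $k>64$ and $m\ge m'\ge1$ with $k(m+m')\le d/2$. Choose uniformly at random disjoint coordinate sets $A_1,\dots,A_k$ of size $m$ and $B_1,\dots,B_k$ of size $m'$. Give every coordinate $i$ an independent uniform sign $\xi_i$. With $e_i$ the standard basis vectors, define

$$
p_j=\frac1{\sqrt m}\sum_{i\in A_j}\xi_ie_i,\qquad
q_j=\frac1{\sqrt{m'}}\sum_{i\in B_j}\xi_ie_i,\qquad
v_j=p_1+\dots+p_j+q_j .
$$

Put $\rho=2/\sqrt k$, $\gamma=\rho/k$ and $\rho_j=2\rho-\gamma j\in[\rho,2\rho]$. For $1\le n\le k$, define

$$
\begin{aligned}
C_n^{\cup}&=\operatorname{conv}\bigcup_{j\le n}\{x:\|x-v_j\|_2\le\rho_j\},\\
C_n^{\cap}&=\{x:\|x\|_2\le1,\ \langle v_j,x\rangle\ge\rho_j\text{ for all }j\le n\}.
\end{aligned}
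$$

The point $p_1/2$ satisfies the constraints of $C_n^\cap$ strictly. Both sets with index $n$ are determined by the $\sigma$-field $\mathcal F_n$ generated by $(p_j,q_j)_{j\le n}$.

**Proposition 7.** *If $1\le n\le k/64$, then*

$$
\frac{D(C_n^\cup)}{D(C_k^\cup)}\ge\frac{r(km)}{2k\,r(km')},\qquad
\frac{D(C_k^\cap)}{D(C_n^\cap)}\ge\frac{r(km')}{4k\,r(km)} .
$$

*Proof.* Write $k^{-1}\sum_jv_j=\bar p+\bar q$, where $\bar q=k^{-1}\sum_jq_j$ has Euclidean norm $\rho/2$. The vector $\bar p$ is dominated entrywise in modulus by $\sum_jp_j$, so

$$
\|\bar p\|\le\sqrt k/r(km),\qquad\|\bar p\|_*\le\sqrt k\,r(km).
$$

The vector $q=q_1+\dots+q_n$ obeys the same bounds with $m'$ in place of $m$. Also $2\rho\|q\|_2\le1/2$.

For the first family, $\bar p\in C_k^\cup$, while $\langle q,x\rangle\ge1-2\rho\|q\|_2\ge1/2$ on $C_n^\cup$. For the second, $2\rho q\in C_n^\cap$, while averaging the constraints gives $\langle\bar p,x\rangle\ge\rho-\rho/2$ on $C_k^\cap$. Both ratios follow. ∎

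From now on $C_n$ denotes either family. The *reach* of a query is the least $j$ for which $C_j$ and $C_k$ give the same answer. Because the sets are nested, all sets with indices between $j$ and $k$ then give that answer too. The optimality conditions of the two families have a common form.

**Proposition 8.** *Consider a query $(w,y)$. Put $z=-y/(2\rho)$ for the family $C^\cup$ and $z=y$ for $C^\cap$. There exist $\lambda\in\mathbb R_+^k$, $\tau\ge0$, $c\in[1,2]$, positive numbers $\omega_i$ and a vector $g$ with $\|g\|_2\le1$ such that:*

*(a) $g_i=\omega_i\big(\sum_j\lambda_jv_j\big)_i+c\,z_i\,w_i/(w_i+\tau)$ for all $i$;*

*(b) $\omega_i$ is a nondecreasing function of $w_i$ for $C^\cup$ and a nonincreasing one for $C^\cap$;*

*(c) if $\lambda_j>0$, then $j$ minimizes $\langle g,v_j\rangle+\gamma j$ over $1,\dots,k$;*

*(d) if $n\ge1$ and $\lambda_j=0$ for all $j>n$, then the reach is at most $n$.*

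*Proof.* Write $v(\lambda)=\sum_j\lambda_jv_j$, and let $x$ be the answer for $C_k$.

For $C^\cap$, Slater's condition gives multipliers with $w_i(x_i-y_i)+\tau x_i=v(\lambda)_i$. Take $g=x$, $c=1$ and $\omega_i=1/(w_i+\tau)$. Part (c) is complementary slackness. In (d), the same multipliers prove that $x$ is optimal on $C_n^\cap$.

The set $C_k^\cup$ consists of the points $v(\lambda)+u$ with $\lambda$ in the probability simplex and $\|u\|_2\le\rho(\lambda):=\sum_j\lambda_j\rho_j$.

Suppose $y\notin C_k^\cup$. Write $w_i(x_i-y_i)=\theta g_i$ with $\theta>0$ and $\|g\|_2=1$. The point $x$ minimizes $\langle g,\cdot\rangle$ on $C_k^\cup$. Hence $x=v(\lambda)-\rho(\lambda)g$ for some $\lambda$ satisfying (c).

Suppose instead $y\in C_k^\cup$. Let $\lambda$ minimize $\|v(\lambda)-y\|_2^2-\rho(\lambda)^2$ on the simplex, and put $g=(v(\lambda)-y)/\rho(\lambda)$ and $\theta=0$. The minimum is nonpositive, so $\|g\|_2\le1$. The first-order condition is (c), and again $x=y=v(\lambda)-\rho(\lambda)g$.

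In both cases, solving $w_i(x_i-y_i)=\theta g_i$ for $g_i$ gives (a) and (b) with

$$
\tau=\frac\theta{\rho(\lambda)},\qquad c=\frac{2\rho}{\rho(\lambda)},\qquad\omega_i=\frac{w_i}{\rho(\lambda)(w_i+\tau)} .
$$

In (d), $x\in C_n^\cup\subset C_k^\cup$, so $x$ is also the answer for $C_n^\cup$. ∎

The next proposition is the main step. Whatever its weights, a query rarely reaches far beyond the known part of the chain. Put $h=20\log d$ and $L=2\lceil100\log d\rceil$.

**Proposition 9.** *For every $\mathcal F_t$-measurable query and every integer $l\ge L$,*

$$
\mathbb P(\text{reach}>t+l)\le\frac{576\,h^2k^3}{d\,l}+\frac1{d^2}.
$$

*Proof.* Assume $t+l<k$, since otherwise the event is empty. Condition on $\mathcal F_t$, and let $I$ be the set of coordinates outside $\bigcup_{j\le t}(A_j\cup B_j)$. Then $|I|\ge d/2$, the later supports are uniform in $I$, and the signs on $I$ are independent and uniform. Take the objects of Proposition 8. In four steps we discard exceptional events, and in the fifth we bound the reach.

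*Step 1: a lower bound on $\tau$.* Write $z_i(\tau)=z_iw_i/(w_i+\tau)$. Let $\tau_0\ge0$ be the least number with $\sum_{i\in I}\min\{z_i(\tau_0)^2,1\}\le h$. Put

$$
b_i=\min\{|z_i(\tau_0)|,1\},\qquad H=\{i\in I:b_i=1\}.
$$

These quantities are $\mathcal F_t$-measurable.

Suppose $\tau<\tau_0$. Then $\sum_Ib_i^2=h$ by continuity. Whenever $\xi_iz_i>0$, the two terms in Proposition 8(a) cannot cancel, so $|g_i|\ge b_i$. Hence the sum of $b_i^2$ over these $i\in I$ is at most one. By the exponential Markov inequality, this has probability at most

$$
e\prod_{i\in I}\frac{1+e^{-b_i^2}}2\le e^{1-h/4}=e\,d^{-5}.
$$

We may therefore assume $\tau\ge\tau_0$.

*Step 2: a noise bound that is uniform in $\tau$.* Let $\omega_i'=\omega_i$ on $I\setminus H$ and $\omega_i'=0$ elsewhere. Define $\zeta$ by

$$
g_i=\omega_i'\,v(\lambda)_i+\zeta_i .
$$

For $v$ supported in $I$, put $[v]=(\sum_ib_i^2v_i^2)^{1/2}$. Consider the at most $k^2$ test vectors $q_j$ with $j>t$ and $v_J-v_j$ with $J>j>t$. We claim that, outside an event of probability $2d^{-7}$, every test vector satisfies

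$$
|\langle\zeta,v\rangle|\le3\sqrt h\,[v]. \tag{5}
$$

On $H$ we have $\zeta_i=g_i$ and $b_i=1$, so these coordinates contribute at most $[v]$ by the Cauchy–Schwarz inequality. On $I\setminus H$,

$$
\zeta_i=c\,z_i(\tau_0)\,\frac{w_i+\tau_0}{w_i+\tau}.
$$

The last factor lies in $(0,1]$ and is nondecreasing in $w_i$. It is therefore a convex combination of zero and the indicators of the sets $\{i\in I\setminus H:w_i\ge\theta\}$. There are at most $d$ nonempty sets of this form.

Given the supports, the sum of $z_i(\tau_0)v_i$ over one such set is a Rademacher sum of variance at most $[v]^2$. By Hoeffding's inequality, its modulus exceeds $\sqrt h\,[v]$ with probability at most $2d^{-10}$. A union bound and $c\le2$ prove (5).

*Step 3: the size of the noise.* Put

$$
X_n=\sum_{t<j\le\min\{t+n,k\}}\big([p_j]^2+[q_j]^2\big).
$$

Since the supports are uniform in $I$, we have $\mathbb EX_n\le4hn/d$. By Markov's inequality, the bounds $X_{2^il}\le\gamma^24^il^2/(576h)$ hold for all $i\ge1$, except with probability at most

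$$
\sum_{i\ge1}\frac{2304\,h^2}{d\gamma^2\,2^il}=\frac{576\,h^2k^3}{d\,l}.
$$

These bounds imply

$$
3\sqrt{hX_n}\le\gamma n/4\qquad\text{for all }n>l. \tag{6}
$$

*Step 4: comparing the weights on $A_j$ and $B_j$.* Let $P_j$ and $Q_j$ be the averages of $\omega'$ over $A_j$ and $B_j$. Order $I$ by listing $I\setminus H$ according to $w_i$ and then listing $H$. By Proposition 8(b), the direction of sorting can be fixed in advance so that $\omega'$ is nonincreasing in this order. The order is $\mathcal F_t$-measurable.

Call $j$ *good* if, for every initial segment of the order, the fraction of $B_j$ it contains is at most six times the fraction of $A_j$ it contains. Since $\omega'$ is a nonnegative combination of indicators of initial segments, a good $j$ satisfies $Q_j\le6P_j$.

Condition on all the unions $A_j\cup B_j$. Their splittings are independent and uniform. Let $N_i$ count the elements of $B_j$ among the first $i$ elements of $A_j\cup B_j$. The sequence $N_i/i$ is a nonnegative reverse martingale with mean $m'/(m+m')$. By the maximal inequality, with probability at least $1/3$,

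$$
\frac{N_i}i\le\frac{3m'}{2(m+m')}\le\frac34\qquad\text{for all }i .
$$

In that case $i-N_i\ge i/4$ and $N_i/m'\le6(i-N_i)/m$, so $j$ is good. By Hoeffding's inequality, at least $L/12$ of the indices $t+1,\dots,t+L/2$ are good, except with probability $e^{-L/36}\le d^{-5}$.

*Step 5: geometric decay.* The events discarded in Steps 1, 2 and 4 have total probability at most $d^{-2}$. Suppose that no discarded event occurs and that the reach exceeds $t+l$. By Proposition 8(d), the largest index $J$ with $\lambda_J>0$ satisfies $n:=J-t>l$.

Put $a_j=\lambda_j+\dots+\lambda_k$, so that $v(\lambda)=\sum_j(a_jp_j+\lambda_jq_j)$. Let $t<j\le t+L/2$, so that $J-j\ge n/2$. Proposition 8(c) and the disjointness of the supports give

$$
0\ge\langle g,v_J-v_j\rangle+\gamma(J-j)
=\sum_{i=j+1}^Ja_iP_i+\lambda_JQ_J-\lambda_jQ_j+\langle\zeta,v_J-v_j\rangle+\gamma(J-j).
$$

Since $[v_J-v_j]^2\le X_n$, inequalities (5) and (6) yield

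$$
\lambda_jQ_j\ge\Sigma_j:=\frac{\gamma n}4+\sum_{i=j+1}^Ja_iP_i .
$$

The sequence $\Sigma_j$ is nonincreasing. At a good index,

$$
\Sigma_{j-1}=\Sigma_j+a_jP_j\ge\Sigma_j+\tfrac16\lambda_jQ_j\ge\tfrac76\Sigma_j .
$$

On the other hand, $\Sigma_{t+L/2}\ge\gamma n/4$, and (5) and (6) give

$$
\Sigma_{t+1}\le\lambda_{t+1}Q_{t+1}=\langle g-\zeta,q_{t+1}\rangle\le1+\gamma n/4 .
$$

Therefore $(7/6)^{L/12-1}\le1+4/\gamma=1+2k^{3/2}\le d^2$. This contradicts $L\ge200\log d$. ∎

*Proof of Proposition 2.* We may assume that $\kappa/\log^3d$ exceeds a large constant.

*Choice of parameters.* The $s$th largest modulus of a vector in the unit ball is at most $1/\varphi(s)=r(s)/\sqrt s$. Summing squares gives

$$
R_{\kappa-1}\le\sqrt{\log d}\,\max_{s\ge\kappa}r(s),\qquad
R_{\kappa-1}^*\le\sqrt{\log d}\,\max_{s\ge\kappa}r(s)^{-1}.
$$

The product of the left sides exceeds $\kappa-1$. So there are $s_1,s_2\in[\kappa,d]$ with $r(s_1)/r(s_2)\ge\kappa/(2\log d)$. By (4), this also implies $\kappa^3\le4d\log^2d$.

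Put $k=\lfloor c_0\kappa/\log^2d\rfloor$ for a small absolute constant $c_0$, and put $m_i=\lfloor s_i/(4k)\rfloor$. Then $s_i/8\le km_i\le s_i/4$, so $k(m_1+m_2)\le d/2$. Using (4) again,

$$
\frac{r(km_1)}{r(km_2)}\ge\frac\kappa{16\log d}>8k,\qquad k^3\le\frac{4c_0^3\,d}{\log^4d}. \tag{7}
$$

If $m_1\ge m_2$, use the family $C^\cup$ with $(m,m')=(m_1,m_2)$. Otherwise use $C^\cap$ with $(m,m')=(m_2,m_1)$. Put $N=\lfloor k/(64L)\rfloor$, which is of order $\kappa/\log^3d$. By Proposition 7 and (7), the distances to $C_{NL}$ and $C_k$ differ by a factor greater than two.

*Progress of an algorithm.* Fix the coins of an algorithm that makes $T\le N/2$ queries, and run it on $C_k$. Define a strictly increasing counter by

$$
\beta_0=0,\qquad\beta_i=\max\big\{\beta_{i-1}+1,\ \lceil(\text{reach of query }i)/L\rceil\big\}.
$$

The counter depends on the whole chain, so we cannot apply Proposition 9 by conditioning on it. Instead we attach one query $\mathsf Q_b$ to each $b=0,\dots,N-1$.

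Let $\mathsf Q_0$ be the first query. For $b\ge1$, run the algorithm on $C_{bL}$, and compute reaches and counters with $C_{bL}$ in place of $C_k$. If this counter equals $b$ after some query $i<T$, let $\mathsf Q_b$ be query $i+1$. Otherwise let $\mathsf Q_b=\mathsf Q_0$. Then $\mathsf Q_b$ is $\mathcal F_{bL}$-measurable.

Suppose the run on $C_k$ has $\beta_i=b<N$ with $i<T$. Its first $i$ queries have reach at most $bL$. The run on $C_{bL}$ therefore has the same first $i$ answers and counters, and query $i+1$ is $\mathsf Q_b$. Hence

$$
\beta_{i+1}=b+1+O_b,\qquad O_b:=\big(\lceil(\text{reach of }\mathsf Q_b)/L\rceil-b-1\big)_+ .
$$

For $u\ge1$, the event $O_b\ge u$ says that the reach of $\mathsf Q_b$ exceeds $bL+uL$. By Proposition 9 and (7),

$$
\mathbb E\,O_b\le\sum_{u=1}^k\Big(\frac{576\,h^2k^3}{d\,uL}+\frac1{d^2}\Big)\le\frac1{20}
$$

when $c_0$ is small enough.

With probability at least $9/10$, then, $\sum_{b<N}O_b<N/2$. The counter visits each value at most once, so induction gives $\beta_i<N$ for all $i\le T$. On this event, the algorithm receives the same answers from $C_{NL}$ as from $C_k$, and its output cannot be correct for both.

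Average over the coins and the random sets. The two success probabilities sum to at most $11/10$, whereas a distance estimator requires at least $4/3$. Thus every distance estimator has cost greater than $N/2=\Omega(\kappa/\log^3d)$. ∎

## 5 Discussion

These results limit what can be gained by refining distance majorization for non-Euclidean distances. In the $\ell_1$ norm, no penalty schedule, acceleration scheme, diagonal reweighting or randomization brings the worst-case number of projections below $d^{1/3}$ by more than logarithmic factors. Ordinary projections already attain that order.

Our upper bound counts projections only. Algorithm 1 is not an MM algorithm, and we have not bounded the cost of its barycenters. It would be useful to find a descent method with cheap updates and the same projection count.

Proposition 2 has two restrictions. Its weights are diagonal, which the proof uses to separate the links of the chain. Its hard sets are not affine. We have not settled the randomized complexity for general positive definite surrogates, or for weighted queries on affine sets. The exact logarithmic factors, the optimal dependence on $\varepsilon$, and norms that are not absolute are also left open here.

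## Appendix

### Testing the Dimension of a Random Subspace

*Proof of Proposition 6.* Fix the coins of the algorithm. Let $S_t$ be the span of the first $t$ queries and answers. The map $P_V$ preserves $S_t$ and is known there. We may therefore assume that each new query $y$ is a unit vector orthogonal to $S_t$.

Almost surely, each query adds to $S_t$ one direction $P_Vy$ in $V$ and one direction $y-P_Vy$ in $V^\perp$. Orthogonal maps that fix $S_t$ pointwise preserve both the law of $V$ and the transcript. Given the transcript, $V\cap S_t^\perp$ is thus a uniform subspace of $S_t^\perp$ of dimension $\dim V-t$.

The next answer consequently has the form

$$
P_Vy=\beta y+\sqrt{\beta(1-\beta)}\,u,
$$

where $u$ is uniform on the unit sphere of $S_t^\perp\cap y^\perp$ and independent of $\beta$. Put $m=n-t$. The law of $\beta$ is $\operatorname{Beta}(\frac m2,\frac{m+1}2)$ if $\dim V=n$, and $\operatorname{Beta}(\frac{m+1}2,\frac m2)$ if $\dim V=n+1$.

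The log-likelihood ratio of these laws is $\frac12\log\frac{1-\beta}\beta$. With $\psi$ the digamma function, their relative entropy is

$$
\tfrac12\Big[\psi\big(\tfrac{m+1}2\big)-\psi\big(\tfrac m2\big)\Big]
\le\tfrac12\Big[\psi\big(\tfrac m2+1\big)-\psi\big(\tfrac m2\big)\Big]=\frac1m\le\frac2n .
$$

By the chain rule, the two transcripts have relative entropy at most $2T/n$. Pinsker's inequality completes the proof. ∎
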